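\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rel}{\sqsubset}
\newcommand{\val}[1]{\llbracket #1\rrbracket}

\title{There and Back Again:\\ An Infinity Axiom for Two Cantor Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Di\'eguez and Fern\'andez-Duque showed that polytopological $\sf PDL$ with at least two agents lacks the finite model property over Cantor derivative spaces, and over the class of those whose topologies are monadic. Their proof embeds linear temporal logic with past. We give a short direct proof. A single formula in one variable holds on the integers with two monadic topologies, while in a finite derivative space it would yield an injection of a finite set into a proper subset of itself.
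\end{abstract}

\section{Introduction}

Since McKinsey and Tarski~\cite{MT}, the modal diamond has had two topological readings: as closure and as Cantor derivative. Esakia~\cite{Esakia} identified the logic of the second reading as $\sf wK4$, the logic of weakly transitive frames. With a single derivative, finite models suffice even for the $\mu$-calculus, as Baltag, Bezhanishvili and Fern\'andez-Duque have shown~\cite{BBF}.

Di\'eguez and Fern\'andez-Duque~\cite{DF} recently gave each of several agents its own topology and combined the agents using the programs of $\sf PDL$. Their main result \cite[Theorem 5.6]{DF} is that two Cantor derivatives are enough for the finite model property to fail. To prove it, they use common knowledge to pass to an open submodel, show that both topologies split this submodel into pairs, and extract a bijection from the pairs. They then translate linear temporal logic with past, which has no finite model property over bijections, into their language.

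In this note we obtain the same theorem from the formula
\[
[b;a]\neg p\ \wedge\ [(a;b)^*]\big([a]\neg p\wedge\langle a;b;b;a\rangle p\big).
\]
Two applications of weak transitivity and the pigeonhole principle show that it has no finite model. The proof uses no auxiliary logic, translation or submodel, and it does not need to determine the shape of the topologies.

Several ingredients come from earlier work. From~\cite{DF} we take the infinite space and the idea that a variable marking alternate points lets $b;a$ undo $a;b$. Forcing an injective successor function that misses a point is the usual source of infinity axioms in description logics with inverse roles and counting; see e.g.~\cite{LST}. Chains alternating between two relations are also familiar in this role. Kiero\'nski and Otto~\cite{KO} use them for two-variable logic with two equivalence relations, and Kontchakov, Shkatov and Wolter~\cite{KSW} for fusions of one-variable first-order modal logics. Our contribution is the formula above and its analysis, which relies on none of these results.

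\paragraph{Layout} Sections~\ref{SecSpaces} and~\ref{SecSyntax} recall the spaces and the language, together with their standard relational description. Section~\ref{SecProof} contains the proof, and Section~\ref{SecEnd} some closing comments.

\section{Derivative spaces}\label{SecSpaces}

\begin{definition}
A \emph{derivative} on a set $X$ is a map $d\colon 2^X\to 2^X$ that preserves finite unions, including the empty one, and satisfies $d(d(A))\subseteq A\cup d(A)$ for all $A\subseteq X$. We call $(X,d)$ a \emph{derivative space}.
\end{definition}

Write $x\rel y$ for $x\in d\{y\}$. Since $d$ is monotone, $x\rel y\rel z$ gives $x\in d(d\{z\})\subseteq\{z\}\cup d\{z\}$. Thus $\rel$ is \emph{weakly transitive}:
\[
x\rel y\rel z\quad\text{implies}\quad x=z\ \text{ or }\ x\rel z.
\]
We say that $d$ is \emph{relational} if $d(A)=\{x: x\rel y\text{ for some }y\in A\}$ for every $A$. Every derivative on a finite set is relational, because it preserves finite unions.

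\begin{exam}[Cantor derivative]
Given a topology on $X$, let $d(A)$ be the set of those $x$ all of whose neighbourhoods meet $A\setminus\{x\}$. This map preserves finite unions. If $x\notin A\cup d(A)$, then some open set containing $x$ misses $A$, hence also misses $d(A)$, and so $x\notin d(d(A))$. Therefore $d$ is a derivative, the \emph{Cantor derivative} of the topology.
\end{exam}

\begin{exam}[monadic spaces]
A topology is \emph{monadic} if it is generated by a partition of $X$. The least neighbourhood of a point is then its cell. Hence the Cantor derivative is relational, and $x\rel y$ holds exactly when $x$ and $y$ are distinct points of the same cell.
\end{exam}

\section{Syntax and Semantics}\label{SecSyntax}

Fix a set $\mathbb A$ of agents. The formulas and programs of the language $\mathcal L^*$ of~\cite{DF} are
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\alpha\rangle\varphi,
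\qquad
\alpha::=\iota\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*,
\]
where $p$ is a variable and $\iota\in\mathbb A$. We abbreviate $\neg\langle\alpha\rangle\neg\varphi$ by $[\alpha]\varphi$. Common knowledge between $a$ and $b$ is $C_{ab}\varphi:=[(a\cup b)^*]\varphi$.

A \emph{polyderivative space} is a set $X$ with a derivative $d_\iota$ for each agent $\iota$. It is a \emph{Cantor derivative space} if each $d_\iota$ is the Cantor derivative of a topology $\mathcal T_\iota$. A \emph{model} adds a set $\val p\subseteq X$ for each variable. The Booleans are read classically and $\val{\langle\alpha\rangle\varphi}=\val\alpha(\val\varphi)$, where
\begin{align*}
\val\iota(A)&=d_\iota(A), &
\val{\alpha\cup\beta}(A)&=\val\alpha(A)\cup\val\beta(A),\\
\val{\alpha;\beta}(A)&=\val\alpha(\val\beta(A)), &
\val{\alpha^*}(A)&=\bigcap\{Z: A\cup\val\alpha(Z)\subseteq Z\}.
\end{align*}
The language has the \emph{finite model property} (FMP) for a class of spaces if every formula satisfiable on a member of the class is satisfiable on a finite member.

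In all the models we consider, the derivatives of the agents occurring in our formulas are relational. The clauses above are then the usual Kripke clauses for $\sf PDL$. To be explicit, let $\rel_\iota$ be the relation of $d_\iota$, and let an \emph{$\alpha$-path} be a path along these relations whose sequence of agents matches the regular expression $\alpha$. By induction on $\alpha$, the set $\val\alpha(A)$ consists of the points from which some $\alpha$-path leads into $A$. For the star, the points that reach $A$ by concatenating finitely many $\alpha$-paths form the least $Z$ with $A\cup\val\alpha(Z)\subseteq Z$.

\section{Retracing a path}\label{SecProof}

Let $a,b$ be distinct agents, and put
\[
{\tt Inf}:=[b;a]\neg p\ \wedge\ [(a;b)^*]\big([a]\neg p\wedge\langle a;b;b;a\rangle p\big).
\]
Informally, the second conjunct says that we can always advance by $a;b$ and then find $p$ by $b;a$. We will see that the only way to find $p$ is to retrace our steps. The first conjunct says that the starting point has no steps to retrace.

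Let $\mathcal Z$ be the set of integers with the Cantor derivatives of the monadic topologies $\mathcal T_a$ and $\mathcal T_b$ whose cells are, respectively, the pairs $\{2n,2n+1\}$ and the pairs $\{2n-1,2n\}$ (see Figure~\ref{FigZ}). Any other agents may be given arbitrary derivatives.

\begin{figure}[h]\centering
\begin{tikzpicture}[x=1.3cm]
\foreach \i in {-3,-1,1,3} \draw[red] (\i-1,0) -- node[above]{\scriptsize $a$} (\i,0);
\foreach \i in {-2,0,2,4} \draw[blue] (\i-1,0) -- node[above]{\scriptsize $b$} (\i,0);
\foreach \i in {-4,...,4} {\draw[fill=white] (\i,0) circle (2.5pt); \node at (\i,-0.4) {\scriptsize $\i$};}
\foreach \i in {0,2,4} \fill (\i,0) circle (2.5pt);
\node at (-4.5,0) {$\cdots$}; \node at (4.5,0) {$\cdots$};
\end{tikzpicture}
\caption{The space $\mathcal Z$. The variable $p$ is true at the filled points.}\label{FigZ}
\end{figure}

\begin{lemma}\label{LemSat}
$\tt Inf$ is satisfiable on $\mathcal Z$.
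\end{lemma}

\begin{proof}
Let $\val p=\{0,2,4,\ldots\}$ and evaluate at $0$. The only $(b;a)$-path from $0$ ends at $-2$, so $[b;a]\neg p$ holds. The $(a;b)^*$-paths from $0$ end in $\val p$. Each $x\in\val p$ satisfies $[a]\neg p$, since its only $a$-successor is $x+1$. It also satisfies $\langle a;b;b;a\rangle p$, since $x\rel_a x+1\rel_b x+2\rel_b x+1\rel_a x$.
\end{proof}

\begin{lemma}\label{LemFin}
$\tt Inf$ is not satisfiable on any finite polyderivative space.
\end{lemma}

\begin{proof}
Suppose that $\tt Inf$ holds at $x_0$ in a finite model, and let $U$ be the set of endpoints of $(a;b)^*$-paths from $x_0$. Every $x\in U$ satisfies $[a]\neg p$ and is the start of a path
\begin{equation}\label{EqPath}
x\rel_a y\rel_b z\rel_b y'\rel_a x'\qquad\text{with }x'\in\val p.
\end{equation}

\emph{Any such path from $x\in U$ has $x'=x$.} Indeed, $y\rel_b y'$ would put $y'$ in $U$, although $y'$ falsifies $[a]\neg p$. So $y'=y$ by weak transitivity, and hence $x\rel_a y\rel_a x'$. As $x$ satisfies $[a]\neg p$, we cannot have $x\rel_a x'$, and weak transitivity gives $x'=x$.

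For each $x\in U$, choose a path~\eqref{EqPath} and let $f(x)\in U$ be its midpoint $z$. By the claim, $x$ is the unique point of $\val p$ reachable from $f(x)$ by a $(b;a)$-path, so $f\colon U\to U$ is injective. But no point of $\val p$ is reachable in this way from $x_0$, so $x_0\in U$ is not a value of $f$. This is impossible, as $U$ is finite.
\end{proof}

The two lemmas give the theorem of Di\'eguez and Fern\'andez-Duque.

\begin{theorem}\label{ThmMain}
Let $a,b\in\mathbb A$ be distinct. Then $\mathcal L^*$ lacks the FMP for every class of polyderivative spaces that contains a copy of $\mathcal Z$, with any derivatives for the other agents. In particular, it lacks the FMP for the class of all Cantor derivative spaces in which $\mathcal T_a$ and $\mathcal T_b$ are monadic, for the class of all Cantor derivative spaces, and for the class of all polyderivative spaces.
\end{theorem}

\begin{proof}
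$\tt Inf$ is satisfiable on such a class by Lemma~\ref{LemSat}, and on none of its finite members by Lemma~\ref{LemFin}. The three named classes contain $\mathcal Z$ once the other agents are given, say, the discrete topology.
\end{proof}

\begin{remark}
Theorem 5.6 of~\cite{DF} is phrased for `a class' of spaces that are monadic for $a$ and $b$. Some assumption on the class is implicit there, since a class of finite spaces trivially has the FMP. The proof in~\cite{DF} uses that the class contains a certain space on $\frac12\mathbb Z$, and $x\mapsto 2x$ maps that space isomorphically onto $\mathcal Z$. Theorem~\ref{ThmMain} therefore covers every class to which that proof applies.
\end{remark}

\section{Concluding remarks}\label{SecEnd}

The formula $\tt Inf$ can be varied in two ways at little cost. First, common knowledge is the only iteration needed. The formula
\[
p\wedge[b][a]\neg p\wedge C_{ab}\Big(p\to\big([a]\neg p\wedge[a][b]p\wedge\langle a\rangle\langle b\rangle\langle b\rangle\langle a\rangle p\big)\Big)
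\]
holds at $0$ in the model of Lemma~\ref{LemSat}. In a finite model it implies $\tt Inf$, because by induction $p$ holds at the end of every $(a;b)^*$-path. So it has no finite model either.

Second, if $\bot$ is available as a constant, then the three classes named in Theorem~\ref{ThmMain} require no variables at all. Replace $p$ in $\tt Inf$ by $\pi:=\langle(b;a)^*\rangle[b]\bot$. The result has no finite model, by Lemma~\ref{LemFin} applied with $\val p=\val\pi$. Now restrict the two partitions of $\mathcal Z$ to $\{0,1,2,\ldots\}$, so that $[b]\bot$ holds only at $0$. The program $b;a$ subtracts $2$ from positive even numbers and adds $2$ to odd ones, so $\pi$ defines the even numbers. At $0$, the first conjunct then holds vacuously and the second holds as in Lemma~\ref{LemSat}.

The embedding of temporal logic in~\cite{DF} gives information about expressive power that our argument does not provide. Nor do we address the conjecture, made there, that polytopological $\sf PDL$ is decidable.

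\end{document}
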